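\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bZ}{\bm{Z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bzero}{\bm{0}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{Cov}

\title{A short proof of closure under margins for\\ vector autoregressive time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Zhang, Joe and Nolde that a sub-process of a stationary Gaussian vector autoregression of order $k$, VAR($k$), is again VAR($k$) under either of two conditional independence relations. Each observation of the sub-process is regressed on its $k$ predecessors and, separately, on its $k$ successors. The sub-process is VAR($k$) exactly when the two kinds of residuals are uncorrelated at lags beyond $k$, and either relation gives this directly. The same criterion leads to a necessary and sufficient condition for closure under margins, consisting of finitely many matrix equations.
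\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian vector autoregressive (VAR) models are a standard tool for multivariate time series; see \citet{Lutkepohl2005}. When some of the variables of a VAR($k$) process are dropped, the remaining ones generally do not form an autoregression of any finite order. If the sub-process of every set in a partition of the variables is still VAR($k$), the model is called closed under margins with respect to that partition. The sub-processes can then be fitted separately.

\citet[Theorem 3.2]{ZJN2022} showed that either of two conditional independence relations is sufficient for a sub-process to be VAR($k$). Their margin-closed models, and the regime-switching extension in \citet{ZJN2023}, rest on this theorem. The first relation is Granger non-causality \citep{Granger1969}, while the second allows the sub-process to depend on the past of the other variables. The original proof, which is the only one we know of in the literature, extends the relations to longer and longer conditioning sets by induction. It needs two lemmas on Gaussian conditional covariances and, in each of two cases, two further Schur complement calculations.

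The aim of this paper is to prove the same theorem without enlarging the conditioning sets. We keep two regressions of order $k$ fixed, one forward and one backward in time. A triangular change of variables reduces the theorem to the vanishing of a covariance between their residuals, and this can be read from the VAR equation. No conditional covariance matrix is computed. Since the reduction is an equivalence, it also yields a necessary and sufficient condition, which \citet[Section 3.2]{ZJN2022} left as a question.

Forward and backward residuals are classical. They underlie the recursion of \citet{Whittle1963} and the partial autocorrelation matrices of \citet{Morf1978}. Our reduction is a fixed-order variant of the familiar description of autoregressions by vanishing partial autocorrelations. The analogous closure question for finite Markov chains is that of lumpability; see \citet{Burke1958} and \citet[Sections 6.3--6.4]{Kemeny1960}. There too, one has a pair of sufficient conditions that are exchanged by time reversal \citep{Marin2017}. A proof of the VAR theorem could be patterned on this. However, it would have to carry the Markov property of order $k$ to the reversed process, and then back again for the sub-process. The proof below uses the model equation only in its given direction.

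Section~\ref{sec:VAR} sets out the model. Section~\ref{sec:closure} contains the complete proof of the theorem, followed by the necessary and sufficient condition. Section~\ref{sec:discussion} has some closing remarks. The necessary and sufficient condition is proved in the Appendix.

\section{Gaussian VAR process}
\label{sec:VAR}

The model is stated in this section, together with the two Gaussian facts that are used.

Let $k\ge1$, and let $\{\bZ_t\}_{t>0}$ be a stationary $d$-variate Gaussian process with mean zero. It is a VAR($k$) process if
\begin{equation}\label{eq:VAR}
  \bZ_t=\bPhi_1\bZ_{t-1}+\cdots+\bPhi_k\bZ_{t-k}+\beps_t,\qquad t>k,
\end{equation}
where the innovation $\beps_t\sim\mathcal N_d(\bzero,\bSigma_{\beps})$ is independent of $(\bZ_1,\dots,\bZ_{t-1})$. The innovations are then i.i.d. As in \citet{ZJN2022}, order $k$ means order at most $k$. We do not require $\bSigma_{\beps}$ to be non-singular.

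For a non-empty proper subset $S$ of $\{1,\dots,d\}$, write $\bX_t=\bZ_{S,t}$ for the components of $\bZ_t$ with indices in $S$, and $\bY_t=\bZ_{-S,t}$ for the others. The sub-vector $\beps_{S,t}$ of $\beps_t$ is defined in the same way. For a partition $\{S_1,\dots,S_n\}$, the results below apply to each $S=S_i$ separately.

The two facts are that jointly Gaussian vectors are independent when they are uncorrelated, and that their conditional expectations are the linear least squares regressions.

\section{Closure under margins via residuals}
\label{sec:closure}

Section~\ref{sec:residuals} defines the residuals and illustrates them in a bivariate example. Section~\ref{sec:condindep} proves the theorem of Zhang, Joe and Nolde. Section~\ref{sec:parameters} characterizes closure under margins through the model parameters.

\subsection{Forward and backward residuals}
\label{sec:residuals}

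The forward and backward residuals of the sub-process are
\begin{align}
  \be_t&=\bX_t-\E[\bX_t\mid \bX_{t-1},\dots,\bX_{t-k}],\qquad t>k,\label{eq:forward}\\
  \bb_s&=\bX_s-\E[\bX_s\mid \bX_{s+1},\dots,\bX_{s+k}],\qquad s>0.\label{eq:backward}
\end{align}
Both regressions are linear. By stationarity, their coefficients and the distributions of their residuals do not depend on time.

As an illustration, let all $\epsilon_{i,t}$ be independent $\mathcal N(0,1)$ variables, and consider the VAR(1) process
\begin{equation}\label{eq:example}
  Z_{1,t}=Z_{2,t-1}+\epsilon_{1,t},\qquad Z_{2,t}=\epsilon_{2,t}.
\end{equation}
Both components are white noise, and hence AR(1). For $S=\{2\}$, the forward residual at time $t$ is $\epsilon_{2,t}$, which is independent of all earlier observations of both components. For $S=\{1\}$, the forward residual $Z_{1,t}$ lacks this property. Instead, the backward residual at time $s$, namely $Z_{1,s}=\epsilon_{2,s-1}+\epsilon_{1,s}$, is independent of all later observations of both components. These are the two cases of the proof that follows.

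\subsection{Conditional independence relations}
\label{sec:condindep}

The next lemma expresses the VAR($k$) property in terms of the two residuals.

\begin{lemma}\label{lem:criterion}
The sub-process $\{\bX_t\}_{t>0}$ is VAR($k$) if and only if $\cov(\be_t,\bb_s)=\bzero$ whenever $t>s+k$.
\end{lemma}

\begin{proof}
By \eqref{eq:forward}, the sub-process is VAR($k$) if and only if every $\be_t$ is uncorrelated with $\bX_1,\dots,\bX_{t-1}$, in which case $\be_t$ is its innovation. By \eqref{eq:backward}, the linear map
\[
  (\bX_1,\dots,\bX_{t-1})\longmapsto(\bb_1,\dots,\bb_{t-k-1},\,\bX_{t-k},\dots,\bX_{t-1})
\]
is triangular with ones on the diagonal, so it is invertible. Thus $\be_t$ is uncorrelated with the first list if and only if it is uncorrelated with the second. It is uncorrelated with $\bX_{t-k},\dots,\bX_{t-1}$ by construction, so only $\bb_1,\dots,\bb_{t-k-1}$ remain.
\end{proof}

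By stationarity, each condition in the theorem holds for all admissible $t$ once it holds for one.

\begin{theorem}[\citealp{ZJN2022}]\label{thm:main}
Let $\{\bZ_t\}_{t>0}$ be a stationary Gaussian VAR($k$) process, with $\bX_t=\bZ_{S,t}$ and $\bY_t=\bZ_{-S,t}$. Each of the following conditions implies that $\{\bX_t\}_{t>0}$ is a VAR($k$) process:
\begin{enumerate}
  \item $[\bX_t\perp(\bY_{t-1},\dots,\bY_{t-k})]\mid\bX_{t-1},\dots,\bX_{t-k}$;
  \item $[\bX_{t-k-1}\perp(\bY_{t-1},\dots,\bY_{t-k})]\mid\bX_{t-1},\dots,\bX_{t-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t>s+k$. By Lemma~\ref{lem:criterion}, it suffices to show that $\be_t$ and $\bb_s$ are uncorrelated.

Under Condition 1,
\[
  \be_t=\bX_t-\E[\bX_t\mid\bZ_{t-1},\dots,\bZ_{t-k}]=\beps_{S,t}.
\]
This is independent of $(\bZ_1,\dots,\bZ_{t-1})$, and hence of $\bb_s$.

Under Condition 2,
\[
  \bb_s=\bX_s-\E[\bX_s\mid\bZ_{s+1},\dots,\bZ_{s+k}].
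\]
This is uncorrelated with its regressors $\bZ_{s+1},\dots,\bZ_{s+k}$ and with the later innovations $\beps_{s+k+1},\dots,\beps_t$. By \eqref{eq:VAR}, each of $\bZ_{s+1},\dots,\bZ_t$ is a linear function of these vectors. So is $\be_t$, because $t-k>s$. Hence $\be_t$ is uncorrelated with $\bb_s$.
\end{proof}

Note that the proof shows that $\be_t$ is independent of all earlier observations of the full process under Condition~1, and that $\bb_s$ is independent of all later ones under Condition~2. The conditional independence relations at longer lags, which the original proof obtains by induction, are therefore recovered as well. Also, $\be_t-\beps_{S,t}$ is a function of $\bZ_{t-1},\dots,\bZ_{t-k}$, so it is independent of $\beps_{S,t}$. The innovation covariance matrix of the sub-process is thus positive definite whenever $\bSigma_{\beps}$ is.

\subsection{A necessary and sufficient condition on parameters}
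\label{sec:parameters}

In this section, Lemma~\ref{lem:criterion} is turned into a finite set of equations. None of this is needed for Theorem~\ref{thm:main}.

Let $q=d-|S|$. Order the variables with those in $S$ first, and partition the coefficient matrices as
\[
  \bPhi_j=\begin{pmatrix}\bPhi_j^{XX}&\bPhi_j^{XY}\\ \bPhi_j^{YX}&\bPhi_j^{YY}\end{pmatrix},\qquad j=1,\dots,k.
\]
Define $C=(\bPhi_1^{XY},\dots,\bPhi_k^{XY})$ and
\[
  M=\begin{pmatrix}
    \bPhi_1^{YY}&\cdots&\bPhi_{k-1}^{YY}&\bPhi_k^{YY}\\
    I_q&\cdots&\bzero&\bzero\\
    \vdots&\ddots&\vdots&\vdots\\
    \bzero&\cdots&I_q&\bzero
  \end{pmatrix},\qquad
  B=\begin{pmatrix}\cov(\bY_{s+k},\bb_s)\\ \vdots\\ \cov(\bY_{s+1},\bb_s)\end{pmatrix},
\]
with $M=\bPhi_1^{YY}$ if $k=1$. The matrix $M$ is $kq\times kq$. The matrix $B$ does not depend on $s$, and is determined by the covariance matrix of $k+1$ consecutive observations. The following theorem is proved in the Appendix.

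\begin{theorem}\label{thm:iff}
The sub-process $\{\bX_t\}_{t>0}$ of a stationary Gaussian VAR($k$) process is VAR($k$) if and only if
\begin{equation}\label{eq:iff}
  CM^hB=\bzero\qquad\text{for } h=0,1,\dots,kq-1.
\end{equation}
\end{theorem}

Since $B$ is the conditional cross-covariance matrix of the vectors in Condition~2, that condition is equivalent to $B=\bzero$. When the covariance matrix of $k$ consecutive observations is non-singular, Condition~1 is equivalent to $C=\bzero$, as observed in \citet[Section 3.3.1]{ZJN2022}. For a bivariate VAR(1) process, $B$ and $C$ are scalars, so one of the two conditions is necessary. With three variables this is no longer so.

\begin{example}
(3-dimensional VAR(1) process). Add the component $Z_{3,t}=Z_{1,t-1}+\epsilon_{3,t}$ to \eqref{eq:example}, and take $S=\{1\}$. Then
\[
  C=\begin{pmatrix}1&0\end{pmatrix},\qquad M=\bzero,\qquad B=\begin{pmatrix}0\\2\end{pmatrix}.
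\]
Neither condition of Theorem~\ref{thm:main} holds, but \eqref{eq:iff} does. In fact all three components are white noise, so the process is closed under margins with respect to $\{\{1\},\{2\},\{3\}\}$.
\end{example}

\section{Discussion}
\label{sec:discussion}

Each of the two sufficient conditions says that one residual of the sub-process is unchanged when the other variables are added to the regression. That residual is then uncorrelated with the full process on one side in time, and closure under margins follows from Lemma~\ref{lem:criterion}.

Theorem~\ref{thm:iff} decides whether a given VAR($k$) model is closed under margins. Finite criteria for the corresponding question on Markov chains are in \citet{Rubino1991} and \citet{Gurvits2005}. The equations \eqref{eq:iff} are non-linear in the parameters. For building a model from prescribed sub-processes, the linear systems that \citet{ZJN2022} derive from Conditions 1 and 2 remain more convenient.

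\appendix

\section{Proof of the necessary and sufficient condition}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The idea is to follow the covariances with $\bb_s$ through the VAR equation. For $u\ge1$ and $h\ge0$, let
\[
  P_u=\cov(\bX_{s+u},\bb_s),\qquad
  Q_h=\begin{pmatrix}\cov(\bY_{s+h+k},\bb_s)\\ \vdots\\ \cov(\bY_{s+h+1},\bb_s)\end{pmatrix}.
\]
These matrices do not depend on $s$. By definition, $P_1=\cdots=P_k=\bzero$ and $Q_0=B$.

Write \eqref{eq:forward} as $\be_t=\bX_t-\sum_{j=1}^kA_j\bX_{t-j}$. Then
\[
  \cov(\be_{s+u},\bb_s)=P_u-\sum_{j=1}^kA_jP_{u-j},\qquad u>k.
\]
Since $P_1,\dots,P_k$ vanish, all these covariances vanish if and only if all $P_u$ do. By Lemma~\ref{lem:criterion}, the sub-process is therefore VAR($k$) if and only if $P_u=\bzero$ for every $u\ge1$.

Next take the covariance of \eqref{eq:VAR} at time $t=s+h+k+1$ with $\bb_s$. The innovation contributes nothing. If $P_{h+1}=\cdots=P_{h+k}=\bzero$, the lagged values of $\bX$ contribute nothing either, so
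\[
  P_{h+k+1}=CQ_h,\qquad Q_{h+1}=MQ_h.
\]
By induction on $h$, the equalities $P_1=\cdots=P_{h+k}=\bzero$ imply $Q_h=M^hB$ and $P_{h+k+1}=CM^hB$. Thus, if all $P_u$ vanish, then $CM^hB=\bzero$ for every $h\ge0$. If not, the first non-zero $P_u$ equals $CM^{u-k-1}B$. Hence the sub-process is VAR($k$) if and only if $CM^hB=\bzero$ for every $h\ge0$.

The last step is standard in linear systems theory \citep{Kailath1980}. By the Cayley--Hamilton theorem, every power of $M$ is a linear combination of $I,M,\dots,M^{kq-1}$, so the equations with $h\le kq-1$ imply all the others.
\end{proof}

\end{document}
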